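# Learning to Interdict from Routes Alone: A Classification of Minimax Regret and the Price of Concealment

Claude

*Autonomous unpublished manuscript*

An interdictor repeatedly delays arcs of a network and sees nothing but the evader's route. Borrero, Sauré and Vidal-Romero studied this feedback for a known finite list of cost scenarios and a myopic evader, and left the strategic evader open. We remove both assumptions. For every acyclic network and every interdiction set that is a finite union of polytopes, the minimax regret under an arbitrary unknown cost law is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. Explicit geometric conditions decide which. Square-root regret is attainable exactly when the worst-case integrality gap $\rho$ of the interdiction problem is zero. Sublinear regret is attainable exactly when a connectivity condition holds in each series block of the network. Against an evader who routes to conceal its costs, the minimax regret is $\rho T+O(\sqrt T)$. When the interdiction set is connected, the classification of rates extends to all directed graphs. The lower bounds rest on an identity for shortest-path trees that changes the value of actions without changing the routes they induce. We also solve the strategic problem in the original known-scenario model.

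*Key words*: network interdiction, partial monitoring, minimax regret, integrality gap, strategic evader

## 1. Introduction

**Motivation and Objective.** An observed route shows which option the evader preferred, but not what that option cost. Borrero, Sauré and Vidal-Romero (henceforth BSV) showed that this *path-only feedback* can produce *dominated information*: the only actions that tell two environments apart are suboptimal in both. Their remedy is to play such actions on purpose.

That remedy needs two assumptions. The interdictor must know every cost vector that can occur, although it never observes a cost. The evader must also answer each probe with a shortest path, although the answer will be used against it. Our objective is to determine what can be learned without these assumptions.

**Model and Research Question.** We use the additive-delay form of shortest-path interdiction (Fulkerson and Harding 1977, Israeli and Wood 2002). The interdictor chooses delays from a set $X$, and costs follow an arbitrary unknown law. An instance is thus just a network and a set $X$. We ask which instances can be learned, at what rate, and how much the evader gains by concealment.

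**Main Contributions.** Table 1 gives the answer for acyclic networks. The gap $\rho$ and the *linked* condition are defined in Section 4.

**Table 1** Minimax regret on acyclic networks.

| Instance | Myopic evader | Strategic evader |
|---|---|---|
| A dominant action exists | $0$ | $0$ |
| No dominant action, $\rho=0$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $\rho>0$, linked | $\Theta(T^{2/3})$ | $\rho T+O(\sqrt T)$ |
| Not linked (which forces $\rho>0$) | $\Theta(T)$ | $\rho T+O(\sqrt T)$ |

First, we classify the minimax regret against a myopic evader (Theorem 1). The upper and lower bounds match on every instance, with no logarithmic gap. They are the same for stochastic costs and for arbitrary cost sequences.

Second, we prove an identity (Theorem 2) that determines which comparisons between actions can be recovered from routes. It also shows that dominated information occurs if and only if $\rho>0$ (Corollary 1).

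Third, we find the exact price of concealment. With an unknown law it is $\rho$ per period (Theorem 3). In the model of BSV it is the value of a transport problem, and it is positive whenever their logarithmic lower-bound constant is positive (Theorem 4).

**Main Takeaways.** The ability to apply part of a delay can replace all prior knowledge of costs. Deliberate probing works against a myopic evader, but a strategic evader defeats it on exactly the instances that need it.

**Organization of the Manuscript.** Sections 2 and 3 cover related work and the model. Section 4 states the classification, Section 5 gives the policies, and Section 6 gives the construction behind the lower bounds. Section 7 treats the strategic evader, and Section 8 concludes. The Electronic Companion, which follows the references, contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{KL}$ for relative entropy. For an arc set $S$, $\mathbf 1_S$ is its incidence vector and $z(S):=\sum_{a\in S}z_a$. For a distribution $y$ over paths, $\langle y,z\rangle:=\sum_S y_S\,z(S)$. Asymptotic notation refers to $T\to\infty$ on a fixed instance.

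## 2. Literature Review

**Sequential Interdiction.** Borrero et al. (2016) introduced interdiction with learning for deterministic costs, and Borrero et al. (2025) treat random costs that are observed along the chosen path. BSV is the closest work. For a known finite support, it proves logarithmic instance-dependent bounds and gives an instance on which posterior sampling and optimism fail. Ketkov and Prokopyev (2020) study how a strategic evader should play against a fixed greedy interdictor who observes costs. We optimize over all interdiction policies, with costs hidden.

**Partial Monitoring.** Finite partial-monitoring games have one of the four rates in Table 1 (Bartók et al. 2014). That theorem does not apply here, since there is a continuum of outcomes and usually of actions. With infinitely many outcomes, every exponent in $[1/2,1]$ can occur (Lattimore 2022), so a four-rate classification needs a structural reason. For general Stackelberg games with unknown follower payoffs, Bollini et al. (2026) show that observing only the follower's action can force regret exponential in the bit size of the payoffs.

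**Learning from Choices.** That an optimal choice is a gradient of the optimal value is the envelope theorem (Milgrom and Segal 2002). Roth et al. (2016) use observed choices as gradients in pricing. Archer et al. (2004) estimate an envelope integral by one randomly scaled evaluation, as our probes do. Cesa-Bianchi et al. (2025) learn a scalar tax from binary choices, with regret of order $T^{2/3}$ in general and $\sqrt T$ under concavity, up to logarithms. Theirs is the closest precedent for our two middle rates.

Connectedness conditions for recovering values from choices appear in the theory of revenue equivalence (Chung and Olszewski 2007). For parallel arcs, Theorem 2 reduces to the classical relation between a random-utility density and the mixed derivatives of the surplus function (McFadden 1981, Feng et al. 2015).

Our policies combine these known ideas with standard online learning. The new elements are the two criteria, the identity for general acyclic networks, and lower bounds valid on every instance.

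**Repeated Games.** The strategic evader plays a zero-sum game with incomplete information on one side. Our lower bounds use the non-revealing strategies of Aumann and Maschler (1995), and Theorem 4 is a regret version of their theory for this game. Its transport problem is the barycenter problem of Carlier and Ekeland (2010). Amin et al. (2013) and Ananthakrishnan et al. (2024) show in other settings that a patient opponent can prevent learning.

## 3. Model Formulation

**Model Primitives.** Let $G=([n],A)$ be a directed graph, with parallel arcs allowed, source $1$ and sink $n$. Let $\mathcal P$ be the set of simple source–sink paths, and assume that every node and arc lies on one. Put
$$h(z):=\min_{S\in\mathcal P}z(S),\qquad z\in\mathbb R^A,$$
and let $S(z)$ be the minimizer that comes first in a fixed order of $\mathcal P$.

An action is a vector of delays in
$$X=X_1\cup\dots\cup X_N\subseteq\mathbb R^A_+,$$
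where each *piece* $X_i$ is a nonempty polytope. This covers every set described by a mixed-integer linear program with bounded variables. Let $D:=\max_{x\in X,S\in\mathcal P}x(S)$, and let $d_X$ be the diameter of $X$.

**Costs and Feedback.** The cost vectors $c^1,c^2,\dots$ are independent with a common law $p$. The interdictor knows only that $p$ has bounded support in $\mathbb R^A_+$. In period $t$ it chooses $x^t\in X$. The evader sees $x^t$ and $c^t$, chooses $S^t\in\mathcal P$, and pays $(c^t+x^t)(S^t)$. The interdictor then observes $S^t$ alone. Define
$$\mu_p(x):=\int h(c+x)\,p(dc),\qquad P_{x,S}(p):=\int\mathbb 1\{S(c+x)=S\}\,p(dc),$$
and write $P_x(p)=(P_{x,S}(p))_{S\in\mathcal P}$. We use the same notation for signed measures. Let $V(p):=\max_{x\in X}\mu_p(x)$ and $\Delta_p(x):=V(p)-\mu_p(x)\in[0,D]$.

**Policies and Regret.** A policy $\pi$ knows $G$, $X$ and $T$, and may randomize. A *myopic* evader takes $S^t=S(c^t+x^t)$. A *strategic* evader may use any randomized rule $\sigma$ that depends on $p$, $\pi$ and everything it has seen. The two minimax regrets are
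$$\mathcal R(T):=\inf_\pi\sup_p\ \mathbb E\sum_{t=1}^T\Delta_p(x^t),$$
$$\mathcal R^{\rm str}(T):=\inf_\pi\sup_{p,\sigma}\Big\{TV(p)-\mathbb E\sum_{t=1}^T(c^t+x^t)(S^t)\Big\}.$$
Myopic play is one strategic rule, so $\mathcal R^{\rm str}(T)\ge\mathcal R(T)$.

REMARK 1. Restricting $p$ to finite but unknown supports does not change $\mathcal R(T)$. Indeed, let $\hat p$ be the empirical law of $k$ draws from $p$. Then $\mathbb E V(\hat p)\ge V(p)$, and the unconditional law of $T$ draws from $\hat p$ is within $T^2/k$ of $p^{\otimes T}$ in total variation. Now let $k\to\infty$.

## 4. A Classification of Path-Feedback Regret

### 4.1. Two Properties of an Instance

We say that $x$ *dominates* $x'$ if $x(S)\ge x'(S)$ for every path $S$. An action is *dominant* if it dominates all actions. It is *efficient* if it dominates every action that dominates it. By compactness, every action is dominated by an efficient one.

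The first property is the loss from rounding a fractional action:
$$\rho:=\max_{z\in\operatorname{conv}X}\ \min_{x\in X}\ \max_{S\in\mathcal P}\ (z-x)(S).\tag{1}$$
This is a one-sided linear discrepancy of the path system (cf. Lovász et al. 1986). Taking $z\in X$ with the largest delay on a fixed path shows that $\rho\ge0$. Equality means that every point of $\operatorname{conv}X$ is dominated by an action.

PROPOSITION 1 **(Integrality Gap)**. *If $G$ is acyclic, then*
$$\rho=\max_{c\ge0}\Big\{\max_{z\in\operatorname{conv}X}h(c+z)-\max_{x\in X}h(c+x)\Big\}.$$

The second property concerns connectivity. In an acyclic network, the nodes that lie on every path cut $A$ into *blocks* $A_1,\dots,A_J$ joined in series. A path is any concatenation of one route through each block. If $G$ has a cycle, we treat it as a single block. Let
$$Z_j:=\{z\in\mathbb R^A:\ z(S\cap A_j)\text{ is the same for all }S\in\mathcal P\},$$
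and let $\Pi_j$ be the orthogonal projection onto $Z_j^\perp$. Thus $\Pi_jx$ records the differences in delay between the routes through block $j$.

DEFINITION 1 **(Linked Instance)**. Actions $x$ and $x'$ are *linked* if, for every $j$, the points $\Pi_jx$ and $\Pi_jx'$ lie in the same connected component of $\Pi_jX$. The instance is *linked* if every two efficient actions are linked.

THEOREM 1 **(Classification)**.

*(a) If there is a dominant action, then $\mathcal R(T)=0$.*

*(b) If there is no dominant action and $\rho=0$, then $\mathcal R(T)=\Theta(\sqrt T)$.*

*(c) If $\rho>0$, then $\mathcal R(T)=\Omega(T^{2/3})$. If the instance is also linked, then $\mathcal R(T)=\Theta(T^{2/3})$.*

*(d) If $G$ is acyclic and the instance is not linked, then $\mathcal R(T)=\Theta(T)$.*

The theorem determines the rate on every acyclic network. It also does so on every directed graph when $X$ is connected, because such an instance is linked.

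### 4.2. A Running Example: Three Ways to Spend a Budget

Fix a budget $K$ and a full delay $d>0$, and consider three sets.

- The *binary* set consists of the vectors in $\{0,d\}^A$ with at most $K$ nonzero entries.
- The *graded* set consists of the vectors in $[0,d]^A$ with at most $K$ nonzero entries.
- The *fractional* set is their common convex hull.

On two parallel arcs with $K=d=1$, the gaps $\rho$ are $1/2$, $1/2$ and $0$. The minimax regrets are of order $T$, $T^{2/3}$ and $\sqrt T$.

The binary and graded sets have the same optimal value under every law, so partial delays serve only to gather information. Suppose that arc costs are at most $L$, that $d>nL$, and that no $K$ arcs separate source from sink. A full delay then amounts to removing the arc. Graded interdiction therefore competes with the best removal of $K$ arcs, the benchmark of BSV, at regret $O(T^{2/3})$ and with no list of scenarios.

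Blocks matter when $X$ is disconnected. Put two pairs of parallel arcs in series, and let $(s,s')$ be the delays on the two upper arcs. Let $X$ consist of the segment from $(1,0)$ to $(4,2)$ and the segment from $(0,1)$ to $(2,4)$. The point $(3,3)$ shows that $\rho\ge1$. The segments are disjoint, but their projections overlap in both blocks, so the regret is $\Theta(T^{2/3})$. Adding a direct source–sink arc that cannot be delayed merges the blocks, and the regret becomes linear.

## 5. Policies That Need No Model of the Costs

### 5.1. Rounded Gradient Ascent

The first policy keeps a point $z^t\in\operatorname{conv}X$. It plays an action $x^t$ with $(z^t-x^t)(S)\le\rho$ for all $S$. It then lets $z^{t+1}$ be the projection of $z^t+\alpha\mathbf 1_{S^t}$ onto $\operatorname{conv}X$, where $\alpha=d_X/\sqrt{nT}$.

PROPOSITION 2 **(Guarantee of Rounded Gradient Ascent)**. *However the costs and paths are chosen,*
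$$\sum_{t=1}^T(c^t+x^t)(S^t)\ \ge\ \max_{z\in\operatorname{conv}X}\sum_{t=1}^Th(c^t+z)-\rho T-d_X\sqrt{nT}.$$

### 5.2. Probing on Linked Instances

When $\rho>0$, the interdictor must compare distant actions. On a linked instance, one observed route gives an unbiased comparison. Fix an action $x^\circ$ that is linked to the efficient actions.

LEMMA 1 **(One-Route Probe)**. *For each $x$ linked to $x^\circ$, there are a randomized action and a statistic $Y$ of the resulting myopic route, neither depending on $c$, such that*
$$\mathbb E\,Y=h(c+x)-h(c+x^\circ)\quad\text{for every }c,\qquad |Y|\le\Lambda:=2JND.$$
*If $sX\subseteq X$ for all $s\in[0,1]$, one can take $x^\circ=0$ and $\Lambda=D$.*

Algorithm 1 runs gradient ascent within each piece and uses probes to choose among pieces. Let $X_i':=X_i$ if $X_i$ is linked to $x^\circ$, and $X_i':=\{x^\circ\}$ otherwise.

**Algorithm 1** Probing Gradient Ascent

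> Set $\gamma=(N\log(2N)/T)^{1/3}$, $\alpha=d_X\sqrt{\gamma/(nNT)}$ and $\eta=\gamma^2/(N\Lambda)$. If $\gamma>1/2$, play arbitrarily. Otherwise start from any $z_i\in X_i'$ and uniform weights $w$ on $[N]$. In each period:
>
> 1. Set $\hat g_i=0$ and $\hat v_i=0$ for all $i$.
> 2. Do one of the following.
>    - With probability $1-2\gamma$, draw $i\sim w$ and play $z_i$.
>    - With probability $\gamma$, draw $i$ uniformly, play $z_i$, and set $\hat g_i=(N/\gamma)\mathbf 1_{S^t}$.
>    - With probability $\gamma$, draw $i$ uniformly, probe $z_i$, and set $\hat v_i=(N/\gamma)Y$.
> 3. For each $i$, replace $z_i$ by the projection of $z_i+\alpha\hat g_i$ onto $X_i'$, and multiply $w_i$ by $e^{\eta\hat v_i}$. Normalize $w$.

PROPOSITION 3 **(Regret of Probing Gradient Ascent)**. *On a linked instance with a myopic evader, for every cost sequence fixed in advance,*
$$\max_{x\in X}\sum_{t=1}^Th(c^t+x)-\mathbb E\sum_{t=1}^Th(c^t+x^t)\le2\big(D+\Lambda+d_X\sqrt n\big)\big(N\log(2N)\big)^{1/3}T^{2/3}.$$

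Neither Proposition 2 nor Proposition 3 uses a cost law. Theorem 1 therefore also holds for arbitrary cost sequences fixed in advance, with regret measured against the best action in hindsight.

The graded set has $N=\binom{|A|}{K}$ pieces. For fixed $K$, the constant in Proposition 3 is then $|A|^{K/3+O(1)}$. This growth cannot be avoided.

PROPOSITION 4 **(Dependence on the Budget)**. *For all $K,M\ge2$, there is an acyclic network with $2KM$ arcs, and a tie-breaking order, on which the graded set with $d=1$ has*
$$\mathcal R(T)\ge2^{-K-1}T\qquad\text{for all }T\le M^{K-1}/(2K).$$
*Hence, for fixed $K$, a bound $\mathcal R(T)\le CT^{2/3}$ valid for all $T$ requires $C=\Omega(|A|^{(K-1)/3})$.*

## 6. What Routes Cannot Reveal

For the lower bounds, we must change the values of chosen actions while preserving the whole route distribution on a continuum of actions. The following identity does this. Write $\partial_a=\partial/\partial x_a$, and let $\mathcal D_v:=\sum_{a\text{ leaving }v}\partial_a$.

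THEOREM 2 **(Tree Identity)**. *Let $G$ be acyclic, let $Z:=\{z:z(S)\text{ is the same for all }S\in\mathcal P\}$, and let $\Pi$ be the orthogonal projection onto $Z^\perp$. Let $\Phi$ be a smooth, compactly supported function on $Z^\perp$, extended to $\mathbb R^A$ by $\Phi(x)=\Phi(\Pi x)$. Then there is a smooth, compactly supported signed density $\nu$ on $\mathbb R^A$, with integral zero, such that for all $x\in\mathbb R^A$ and $S\in\mathcal P$,*
$$\mu_\nu(x)=\Big(\prod_{v\ne1,n}\mathcal D_v\Big)\Phi(x),\qquad P_{x,S}(\nu)=\Big(\prod_{a\in S}\partial_a\prod_{v\text{ not on }S}\mathcal D_v\Big)\Phi(x).\tag{2}$$

Values involve $n-2$ derivatives of $\Phi$, while route probabilities involve $n-1$. Wherever $\Phi$ is a polynomial of degree $n-2$, values therefore shift by a constant and routes do not change at all. The constant can be nonzero unless some $\mathcal D_v$ with $v\neq 1,n$ vanishes on all functions of $\Pi x$. That happens exactly when $v$ lies on every path, which is why blocks appear in Definition 1.

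PROPOSITION 5 **(Confounded Pairs)**. *Suppose that either (A) $\rho>0$, or (B) $G$ is acyclic and the instance is not linked. Then there are a set $U\subseteq X$, constants $\varepsilon_0,g,C>0$, and, for each $\varepsilon\in(0,\varepsilon_0]$, laws $p^+$ and $p^-$ supported in a fixed bounded set, such that:*

*(i) $\Delta_{p^+}(x)+\Delta_{p^-}(x)\ge\varepsilon$ for every $x\in X$;*

*(ii) $P_x(p^+)=P_x(p^-)$ for every $x\in X\setminus U$;*

*(iii) $\Delta_{p^+}(x)\ge g$ and $\Delta_{p^-}(x)\ge g$ for every $x\in U$;*

*(iv) $\mathrm{KL}(p^+\|p^-)\le C\varepsilon^2$.*

*Under (A) the laws can be taken to have densities. Under (B) one can take $U=\emptyset$.*

Adapting the definition of BSV, we say that two laws exhibit *dominated information* if no action is optimal for both and they induce the same route distribution at every action that is optimal for either. Unlike BSV, we include the extreme case in which no action distinguishes them. Proposition 5 shows that every instance with $\rho>0$ contains such a pair.

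## 7. The Price of Concealment

### 7.1. Unknown Cost Law

THEOREM 3 **(Strategic Evader)**. *If $G$ is acyclic, then for every $T$,*
$$\rho T\le\mathcal R^{\rm str}(T)\le\rho T+d_X\sqrt{nT}.$$
*On any directed graph, the upper bound holds, and $\mathcal R^{\rm str}(T)=\Theta(T)$ whenever $\rho>0$.*

On an acyclic network, rounded gradient ascent thus has the optimal per-period loss, although it never probes.

COROLLARY 1 **(Characterization of Dominated Information)**. *On any directed graph, the following are equivalent:*

*(i) $\rho=0$;*

*(ii) no two laws with densities exhibit dominated information;*

*(iii) $\mathcal R(T)=o(T^{2/3})$;*

*(iv) $\mathcal R^{\rm str}(T)=o(T)$.*

### 7.2. Known Scenarios and Arc Removal

We now turn to the model of BSV. The interdictor removes an arc set $B$ from a finite family $\mathcal B$, leaving a nonempty set of paths $\mathcal P(B)$. The cost vector equals $c_k$ with probability $p_k$, for $k\in[m]$. The scenarios $c_1,\dots,c_m$ are known, and $p$ lies in a known nonempty class $\mathcal M$. Here
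$$V(p):=\max_{B\in\mathcal B}\sum_kp_k\min_{S\in\mathcal P(B)}c_k(S),\qquad \bar c:=\max_{k,S}c_k(S).$$
Let $\mathcal R^{\rm str}_{\mathcal M}(T)$ be the minimax regret over $p\in\mathcal M$ against a strategic evader.

For a distribution $y$ on $\mathcal P(B)$, let $W_B(p,y)$ be the minimum of $\mathbb E\,c_k(S)$ over all couplings of $k\sim p$ and $S\sim y$. This is the least that an evader with law $p$ pays to display the route frequencies $y$. For a finitely supported distribution $\lambda$ on $\mathcal M$, define
$$u_B(\lambda):=\min_y\sum_p\lambda(p)W_B(p,y),\qquad\rho_{\mathcal M}:=\sup_\lambda\Big\{\sum_p\lambda(p)V(p)-\max_{B\in\mathcal B}u_B(\lambda)\Big\}.$$

THEOREM 4 **(Strategic Evader with Known Scenarios)**. *For every $T$,*
$$\rho_{\mathcal M}T\le\mathcal R^{\rm str}_{\mathcal M}(T)\le\rho_{\mathcal M}T+5\bar c\sqrt{mT\log(3T)}.$$
*Moreover, $\rho_{\mathcal M}>0$ if some $p,q\in\mathcal M$ have no common optimal action and induce the same myopic route distribution under every $p$-optimal action.*

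Such a pair exists whenever the lower-bound constant $\kappa^*_{\mathcal M}(p)$ of BSV is positive. Their three-path instance gives an illustration. Its first two arcs cost $(2,1,10)$ and $(2,10,1)$ across the three scenarios, and its two laws are $(\frac12,\frac12-\varepsilon,\varepsilon)$ and $(\frac12,\varepsilon,\frac12-\varepsilon)$. Both laws have value $6-9\varepsilon$.

Let the evader take the first arc when it is open, and the second otherwise. Averaged over the two laws, it pays $15/4$ per period. Every policy therefore has regret at least $(9/4-9\varepsilon)T$ under one of them. BSV prove this same bound, with a myopic evader, for policies that never probe.

## 8. Concluding Remarks

Under path-only feedback, connectivity of the interdiction set decides whether a myopic evader can be learned. The gap $\rho$ decides whether that learning requires suboptimal probes, and whether it survives a strategic evader.

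Two cases remain open on networks with cycles. For unlinked instances with $\rho>0$, we prove only that the regret lies between the orders $T^{2/3}$ and $T$. For $\rho>0$, we show that the price of concealment is positive and at most $\rho$, but we do not determine it. Our results also concern information rather than running time: the rounding step in Section 5.1 is an optimization problem over $X$.

## References

Amin K, Rostamizadeh A, Syed U (2013) Learning prices for repeated auctions with strategic buyers. *Advances in Neural Information Processing Systems* 26.

Ananthakrishnan N, Haghtalab N, Podimata C, Yang K (2024) Is knowledge power? On the (im)possibility of learning from strategic interactions. arXiv:2408.08272.

Archer A, Papadimitriou C, Talwar K, Tardos É (2004) An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics* 1(2).

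Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information* (MIT Press).

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

Bollini M, Bacchiocchi F, Coutts S, Castiglioni M, Marchesi A (2026) Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

Borrero JS, Prokopyev OA, Sauré D (2016) Sequential shortest path interdiction with incomplete information. *Decision Analysis* 13(1).

Borrero JS, Sauré D, Trigo N (2025) Optimal sequential stochastic shortest path interdiction. *European Journal of Operational Research* 326(3).

Borrero JS, Sauré D, Vidal-Romero I. Stochastic shortest path interdiction with path-only feedback. Manuscript. Cited as BSV.

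Carlier G, Ekeland I (2010) Matching for teams. *Economic Theory* 42(2).

Cesa-Bianchi N, Colomboni R, Kasy M (2025) Adaptive maximization of social welfare. *Econometrica* 93(3).

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Chung KS, Olszewski W (2007) A non-differentiable approach to revenue equivalence. *Theoretical Economics* 2(4).

Danskin JM (1967) *The Theory of Max-Min* (Springer).

Feng G, Li X, Wang Z (2015) Analysis of discrete choice models: A welfare-based framework. arXiv:1503.01854.

Fulkerson DR, Harding GC (1977) Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming* 13(1).

Israeli E, Wood RK (2002) Shortest-path network interdiction. *Networks* 40(2).

Ketkov SS, Prokopyev OA (2020) On greedy and strategic evaders in sequential interdiction settings with incomplete information. *Omega* 92.

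Lattimore T (2022) Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997.

Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2).

McFadden D (1981) Econometric models of probabilistic choice. *Structural Analysis of Discrete Data with Econometric Applications* (MIT Press).

Milgrom P, Segal I (2002) Envelope theorems for arbitrary choice sets. *Econometrica* 70(2).

Roth A, Slivkins A, Ullman J, Wu ZS (2016) Multidimensional dynamic pricing for welfare maximization. arXiv:1607.05397.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*.

---

# Electronic Companion: Proofs

## Appendix A: Proofs for the Integrality Gap and the Policies

We use two standard bounds, both valid for arbitrary sequences.

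*Gradient ascent* (Zinkevich 2003). On a compact convex set of diameter at most $d_X$, let $z^{t+1}$ be the projection of $z^t+\alpha g^t$. Then every $z$ in the set satisfies
$$\sum_t g^t\cdot(z-z^t)\le\frac{d_X^2}{2\alpha}+\frac\alpha2\sum_t\|g^t\|^2.\tag{EC.1}$$

*Exponential weights* (Auer et al. 2002, Cesa-Bianchi and Lugosi 2006). Let $w_i^t\propto\exp(\eta\sum_{s<t}v_i^s)$ for $i\in[N]$. If $\eta|v_i^t|\le1$ for all $i$ and $t$, then
$$\max_i\sum_tv_i^t-\sum_tw^t\cdot v^t\le\frac{\log N}\eta+\eta\sum_t\sum_iw_i^t(v_i^t)^2.\tag{EC.2}$$
If instead all $v_i^t$ lie in an interval of length $b$, a suitable $\eta$ makes the left side at most $b\sqrt{T\log(N)/2}$.

We also use two facts about $h$. First, the path $S(c+x)$ remains available under any other action $x'$, so
$$h(c+x')-h(c+x)\le(x'-x)\big(S(c+x)\big).\tag{EC.3}$$

Second, suppose $G$ is acyclic. Choose node potentials $u$ that decrease fast enough along a topological order, and put $c^\circ_{(v,w)}:=u_v-u_w$. Then $c^\circ\ge z$ for all $z\in\operatorname{conv}X$, and all paths have the same $c^\circ$-length $C^\circ$. Hence
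$$h(c^\circ-z+x)=C^\circ-\max_S\,(z-x)(S).\tag{EC.4}$$

If $X$ is a single point, every policy is optimal. We assume otherwise, so that $D,d_X>0$.

**Proof of Proposition 1.** For each $z\in\operatorname{conv}X$, definition (1) gives an action $x$ with $h(c+x)\ge h(c+z)-\rho$ for all $c$. So the gap is at most $\rho$. Conversely, let $z$ attain (1) and take $c=c^\circ-z$. By (EC.4), $h(c+z)=C^\circ$, while $h(c+x)\le C^\circ-\rho$ for every $x\in X$. ∎

**Proof of Proposition 2.** Fix $z\in\operatorname{conv}X$. Since $\|\mathbf 1_{S^t}\|^2\le n$, (EC.1) gives $\sum_tz^t(S^t)\ge\sum_tz(S^t)-d_X\sqrt{nT}$. Combine this with $x^t(S^t)\ge z^t(S^t)-\rho$ and $(c^t+z)(S^t)\ge h(c^t+z)$. ∎

**Proof of Lemma 1.** Let $h_j(z):=\min_Sz(S\cap A_j)$. Then $h=\sum_jh_j$, and a shortest path attains each $h_j$.

*Step 1 (A Chain in Each Block).* Fix $j$. The components of $\Pi_jX$ correspond to the components of the intersection graph of the polytopes $\Pi_jX_i$. Hence there are segments $[a_{jk},b_{jk}]\subseteq X$, for $k\in[N]$, with
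$$a_{j1}=x^\circ,\qquad b_{jN}=x,\qquad\Pi_jb_{jk}=\Pi_ja_{j,k+1}\quad(k<N).$$
A shorter chain is padded with degenerate segments.

Since $a_{j,k+1}-b_{jk}\in Z_j$, the number $\kappa_{jk}:=(a_{j,k+1}-b_{jk})(S\cap A_j)$ does not depend on $S$. It equals $h_j(c+a_{j,k+1})-h_j(c+b_{jk})$ for every $c$. With $\kappa_{jN}:=0$, telescoping gives
$$h(c+x)-h(c+x^\circ)=\sum_{j,k}\big[h_j(c+b_{jk})-h_j(c+a_{jk})+\kappa_{jk}\big].$$

*Step 2 (Sampling the Chain).* Draw $(j,k)$ uniformly from $[J]\times[N]$ and $s$ uniformly from $[0,1]$. Play $x_s:=a_{jk}+s(b_{jk}-a_{jk})$, observe the route $S$, and set
$$Y:=JN\big[(b_{jk}-a_{jk})(S\cap A_j)+\kappa_{jk}\big].$$
The function $s\mapsto h_j(c+x_s)$ is concave and piecewise linear, and $(b_{jk}-a_{jk})(S\cap A_j)$ is a supergradient at $s$. It is therefore the derivative for all but finitely many $s$. Integrating over $s$ and using Step 1 gives the stated mean. Both terms in the bracket have absolute value at most $D$.

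If $sX\subseteq X$ for all $s\in[0,1]$, play $sx$ and set $Y:=x(S)$. The same argument applies to $s\mapsto h(c+sx)$. ∎

**Proof of Proposition 3.** If $\gamma>1/2$, the bound exceeds $DT$. Assume $\gamma\le1/2$, and put $f_t(x):=h(c^t+x)-h(c^t+x^\circ)$. Choose an efficient maximizer $x^*$ of $\sum_tf_t$. Any two points of one piece are linked, so $x^*\in X'_{i^*}$ for some $i^*$.

Given the past, the estimates in period $t$ satisfy
$$\mathbb E\hat g_i=\mathbf 1_{S(c^t+z_i^t)},\quad\mathbb E\|\hat g_i\|^2\le\frac{nN}\gamma,\quad\mathbb E\hat v_i=f_t(z_i^t),\quad\mathbb E\hat v_i^2\le\frac{N\Lambda^2}\gamma.$$
By (EC.3), (EC.1) and $N\log(2N)=\gamma^3T$,
$$\mathbb E\sum_t\big[f_t(x^*)-f_t(z^t_{i^*})\big]\le d_X\sqrt{nNT/\gamma}\le2d_X\sqrt n\,\gamma T.$$
Since $\eta|\hat v_i|\le\gamma\le1$, (EC.2) gives
$$\mathbb E\sum_t\Big[f_t(z^t_{i^*})-\sum_iw_i^tf_t(z_i^t)\Big]\le\frac{\log(2N)}\eta+\frac{\eta TN\Lambda^2}\gamma=2\Lambda\gamma T.$$
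Finally, the policy departs from the draw $i\sim w$ with probability $2\gamma$ per period, and each departure costs at most $D$. Adding the three terms proves the bound. ∎

## Appendix B: Proofs for the Tree Identity and the Confounded Pairs

**Proof of Theorem 2.** We take $\nu$ to be a mixed derivative in all arc costs, and integrate it over the cone of each shortest-path tree.

*Step 1 (The Density).* For $u\in\mathbb R^{n-1}$, put $u_n:=0$ and $(Qu)_{(v,w)}:=u_v-u_w$. The map $Q$ is injective and its image lies in $Z$. Conversely, let $z\in Z$. All paths from a node $v$ to the sink have the same $z$-length $u_v$, because each extends to a member of $\mathcal P$ by one fixed path from the source to $v$. Thus $z=Qu$, and the image of $Q$ is $Z$.

Choose a smooth, compactly supported $\theta$ on $\mathbb R^{n-1}$ with integral one. Write $\partial_F:=\prod_{a\in F}\partial_a$ for $F\subseteq A$, and define
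$$\varphi(Qu+w):=\theta(u)\Phi(-w)\quad(w\in Z^\perp),\qquad\nu:=(-1)^{|A|}\,\partial_A\varphi.$$
Then $\nu$ is smooth and compactly supported, with integral zero. Also $\int\varphi(Qu-x)\,du=\Phi(x)$. Differentiating in $x$ shows that every homogeneous constant-coefficient operator $\mathcal A$ of order $k$ satisfies
$$\int(\mathcal A\varphi)(Qu-x)\,du=(-1)^k\mathcal A\Phi(x).\tag{EC.5}$$

*Step 2 (Tree Cones).* A *tree* $\tau$ consists of one outgoing arc at each node other than the sink. By acyclicity, it leads every node to the sink. Let
$$\mathcal C_\tau:=\{Qu+r:\ u\in\mathbb R^{n-1},\ r\ge0,\ r_a=0\text{ for }a\in\tau\}.$$
For a cost vector in $\mathcal C_\tau$, $u_v$ is the distance from $v$ to the sink and $r$ is the vector of reduced costs. By Bellman's equations the cones cover $\mathbb R^A$, and two distinct cones meet in a null set.

On $\mathcal C_\tau$ we have $h=u_1$. Almost everywhere on $\mathcal C_\tau$, the unique shortest path is the source–sink path contained in $\tau$. The map $(u,r_{A\setminus\tau})\mapsto Qu+r$ has determinant $\pm1$, because the rows of $Q$ indexed by $\tau$ are triangular with unit diagonal in a topological order.

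Integrating $\partial_a$ over $r_a\in[0,\infty)$ gives minus the value at $r_a=0$. Doing this for the $|A|-n+1$ arcs outside $\tau$ yields, for $\xi(u)=1$ or $\xi(u)=u_1$,
$$\int_{\mathcal C_\tau}\xi(u)\,\nu(c-x)\,dc=(-1)^{n-1}\int\xi(u)\,(\partial_\tau\varphi)(Qu-x)\,du.\tag{EC.6}$$

*Step 3 (Route Probabilities).* Take $\xi=1$. By (EC.5), the right side of (EC.6) is $\partial_\tau\Phi(x)$. The sum of the left sides over the trees $\tau\supseteq S$ is $P_{x,S}(\nu)$. Such a tree consists of $S$ and an arbitrary outgoing arc at each node not on $S$. This proves the second formula in (2).

*Step 4 (Values).* Take $\xi=u_1$ and sum over all trees. With $\mathcal L:=\prod_{v\ne1,n}\mathcal D_v$, we have $\sum_\tau\partial_\tau=\mathcal D_1\mathcal L$. Therefore
$$\mu_\nu(x)=(-1)^{n-1}\int u_1\,(\mathcal D_1\mathcal L\varphi)(Qu-x)\,du.$$
No arc enters the source, so $(\mathcal D_1f)(Qu-x)=\frac{\partial}{\partial u_1}[f(Qu-x)]$ for smooth $f$. Integrating by parts in $u_1$, and then using (EC.5) with $k=n-2$, gives
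$$\mu_\nu(x)=(-1)^n\int(\mathcal L\varphi)(Qu-x)\,du=\mathcal L\Phi(x).\qquad∎$$

We next apply the identity inside an arbitrary directed graph. An *acyclic subnetwork* is a nonempty union $F$ of paths in $\mathcal P$ that contains no directed cycle. It has its own blocks, and each block has a projection of $\mathbb R^A$, defined as in Section 4.1 using the paths of $F$.

LEMMA EC.1 **(Prescribing Values)**. *There is a constant $L$, depending only on $G$ and $X$, with the following property. Let $\Pi$ be the projection of a block of an acyclic subnetwork. Let $K_0,K_1\subseteq\Pi X$ be disjoint compact sets, and let $\psi$ be a polynomial on the range of $\Pi$. Then there is a bounded signed density $\nu$, supported in $[0,L]^A$ and with integral zero, such that for $x\in X$:*

*(a) $\mu_\nu(x)=\psi(\Pi x)$ if $\Pi x\in K_1$, and $\mu_\nu(x)=0$ if $\Pi x\in K_0$;*

*(b) if $\psi$ is constant, then $P_x(\nu)=0$ whenever $\Pi x\in K_0\cup K_1$.*

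**Proof of Lemma EC.1.** Let $F$ be the subnetwork and $A'$ the block. Regard $A'$ as a network in its own right, with $n'$ nodes.

*Step 1 (Within the Block).* Let $v$ be an internal node of the block. Some routes through the block visit $v$ and some do not. The incidence vector of the arcs of $A'$ leaving $v$ therefore has a nonzero projection under $\Pi$. On functions of $\Pi x$, the operator $\mathcal D_v$ is thus a derivative in a nonzero direction. Such a derivative maps the polynomials of degree at most $k+1$ onto those of degree at most $k$.

Hence there is a polynomial $q$ on the range of $\Pi$ with $\mathcal Lq=\psi$ and $\deg q\le\deg\psi+n'-2$. Let $\chi$ be a smooth function that equals one near $K_1$, vanishes near $K_0$, and is supported within distance one of $\Pi X$. Apply Theorem 2 to the block with $\Phi=\chi q$. The first formula in (2) gives (a). The second gives (b), since its operators have order $n'-1$.

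*Step 2 (Nonnegative Costs).* Put $b:=1+\max_{x\in X}\|x\|$. By acyclicity, the function $\theta$ in the proof of Theorem 2 can be supported where every entry of $Qu$ is at least $b$. Fix such a $\theta$. The density then lives in a box $[0,L_1]^{A'}$, where $L_1\ge1$ does not depend on $\psi$, $K_0$ or $K_1$.

*Step 3 (The Other Arcs).* Multiply this density by a uniform density on $[0,1]$ for each arc of $F\setminus A'$. Multiply it also by a uniform density on $[L_2,L_2+1]$ for each arc outside $F$, where $L_2>nL_1+D$.

For these costs and any $x\in X$, the shortest path stays in $F$ and is chosen block by block. Ties have Lebesgue measure zero. The other blocks contribute nothing to $\mu_\nu$, because the density on $A'$ has integral zero. They multiply each signed route probability by a factor. So (a) and (b) are preserved. There are finitely many pairs $(F,A')$, so one $L$ serves for all. ∎

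We need two auxiliary kinds of law. Let $p^{\rm u}$ be uniform on $[0,L]^A$. For a path $S$, let $p^S$ be uniform on the box with $c_a\in[0,1]$ for $a\in S$ and $c_a\in[n+D,n+D+1]$ otherwise. Under $p^S$, the evader takes $S$ whatever the action. For a distribution $y$ on $\mathcal P$, the mixture $p^y:=\sum_Sy_Sp^S$ therefore satisfies
$$P_x(p^y)=y,\qquad\mu_{p^y}(x)=\langle y,x\rangle+\text{a term independent of }x\qquad(x\in X).\tag{EC.7}$$

**Proof of Proposition 5.** In each case we first find a law $p\ge\delta p^{\rm u}$ with $\delta>0$, a block projection $\Pi$, and disjoint compact sets $K_0,K_1\subseteq\Pi X$ with the following property. Put $U_i:=\{x\in X:\Pi x\in K_i\}$ and $U:=X\setminus(U_0\cup U_1)$. Then, for some $g>0$,
$$\text{each of }U_0,U_1\text{ contains a }p\text{-optimal action, and }\Delta_p\ge2g\text{ on }U.\tag{EC.8}$$
Steps 1–3 do this under (A), and Step 4 does it under (B). Step 5 builds the pair.

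*Step 1 (A Positive Gap Forces a Tie).* Let $z$ attain (1). Choose $\beta\in(0,1)$ with $\beta D/(1-\beta)<\rho$, and put
$$e(x):=\frac\beta{1-\beta}\big(\mu_{p^{\rm u}}(x)-\mu_{p^{\rm u}}(0)\big)\in[0,\rho)\qquad(x\in X).$$
By (EC.7), the optimal actions under $(1-\beta)p^y+\beta p^{\rm u}$ are the maximizers in
$$\Psi(y):=\max_{x\in X}\{\langle y,x-z\rangle+e(x)\}.$$
Since $z\in\operatorname{conv}X$, we have $\Psi\ge0$. Let $y^*$ minimize $\Psi$ over all distributions on $\mathcal P$.

Suppose that all maximizers at $y^*$ have the same path delays $(x^*(S))_{S\in\mathcal P}$. By Danskin's (1967) theorem, a directional derivative of $\Psi$ is the largest directional derivative among the maximizing affine functions. Moving from $y^*$ toward the point mass at $S$ cannot decrease $\Psi$. Hence, for every $S$,
$$(x^*-z)(S)\ge\langle y^*,x^*-z\rangle=\Psi(y^*)-e(x^*)>-\rho.$$
This contradicts the choice of $z$.

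So the law $\tilde p:=(1-\beta)p^{y^*}+\beta p^{\rm u}$ has optimal actions $x^0$ and $x^1$ with different path delays. The difference $(x^1-x^0)(S)$ is not constant in $S$, since a nonzero constant would give the two actions different values.

*Step 2 (A Block That Sees the Difference).* For a strictly positive cost vector $c$, the union of the shortest paths is an acyclic subnetwork, because the distance to the sink decreases along its arcs. Suppose that, for every such $c$, the difference $(x^1-x^0)(S)$ takes a single value $\kappa(c)$ on the shortest paths.

Every shortest path for a vector close enough to $c$ is also shortest for $c$. So $\kappa$ is locally constant on the open orthant, and hence constant. Every path is shortest for some positive $c$, which contradicts Step 1. Thus $x^1-x^0$ is not constant on the paths of some acyclic subnetwork. One of its blocks then has $w_0:=\Pi x^0\ne w_1:=\Pi x^1$.

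*Step 3 (Isolating the Two Optima).* Apply Lemma EC.1 with the compact sets $\emptyset$ and $\Pi X$ and the polynomial
$$\psi(w):=-\|w-w_0\|^2\,\|w-w_1\|^2.$$
Call the result $\nu'$, and put $p:=\tilde p+\zeta\nu'$. For small $\zeta>0$, this is a law with a density, and $p\ge(\beta/2)p^{\rm u}$. Since $\mu_p(x)=\mu_{\tilde p}(x)+\zeta\psi(\Pi x)$ on $X$, both $x^0$ and $x^1$ remain optimal. Every $p$-optimal action now projects to $w_0$ or $w_1$.

Let $K_i$ be the set of points of $\Pi X$ at distance at most $\|w_0-w_1\|/3$ from $w_i$. The closure of $U$ is compact and contains no optimal action, so (EC.8) holds.

*Step 4 (Unlinked Instances).* Under (B), there are efficient actions $x^0,x^1$ and a block of $G$ whose projection $\Pi$ sends them to different components of $\Pi X$. There are finitely many components, and each is compact. Let $K_1$ be the component of $\Pi x^1$, and let $K_0:=\Pi X\setminus K_1$. Then $U=\emptyset$.

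Consider the deterministic cost $c^\circ-x^i$. By (EC.4), $x^i$ has value $C^\circ$, and any action $x$ of value at least $C^\circ$ dominates $x^i$. By efficiency, such an $x$ has the same path delays as $x^i$. Routes through different blocks combine freely, so $\Pi x=\Pi x^i$. Hence the best value on $U_i$ strictly exceeds the best value on $U_{1-i}$.

For both $i$, this strict inequality survives mixing with a small weight $\delta$ of $p^{\rm u}$. Along the segment joining the two resulting laws, $\max_{U_1}\mu-\max_{U_0}\mu$ is continuous and changes sign. A law $p$ at which it vanishes satisfies (EC.8).

*Step 5 (The Pair).* Apply Lemma EC.1 to $K_0$, $K_1$ and $\psi=1$, and set $p^\pm:=p\pm\varepsilon\nu$. Since $p\ge\delta p^{\rm u}$, we have $|\nu|\le C_0p$ as measures, for some $C_0$. Choose $\varepsilon_0$ with
$$\varepsilon_0C_0\le\tfrac12,\qquad\varepsilon_0\max_X|\mu_\nu|\le g.$$
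Then $p^\pm$ are laws, and $\varepsilon_0\le g$ because $\mu_\nu=1$ on $U_1$.

Property (ii) is Lemma EC.1(b). Bounding relative entropy by the chi-squared divergence gives $\mathrm{KL}(p^+\|p^-)\le8C_0^2\varepsilon^2$, which is (iv).

Since $\mu_\nu=i$ on $U_i$, (EC.8) gives $V(p^+)\ge V(p)+\varepsilon$ and $V(p^-)\ge V(p)$. It follows that $\Delta_{p^+}\ge\varepsilon$ on $U_0$, that $\Delta_{p^-}\ge\varepsilon$ on $U_1$, and that $\Delta_{p^\pm}\ge2g-g=g$ on $U$. This proves (i) and (iii). ∎

## Appendix C: Proofs for the Classification

**Proof of Theorem 1.** A dominant action is optimal under every law, which gives (a). The upper bounds in (b) and (c) follow from Propositions 2 and 3 by taking expectations over the costs. The upper bound in (d) is $DT$. It remains to prove the lower bounds.

*Step 1 (Two-Point Bound).* Fix a policy and two laws $p^\pm$ with $\Delta_{p^+}+\Delta_{p^-}\ge\varepsilon$ on $X$. Let $\mathcal R_\pm$ be the two regrets, and let $\mathbb P_\pm$ be the laws of the action–route history. The chain rule gives
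$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\mathbb E_+\sum_t\mathrm{KL}\big(P_{x^t}(p^+)\,\|\,P_{x^t}(p^-)\big).$$
If this is at most $1/2$, Pinsker's inequality shows that the measure $\min(\mathbb P_+,\mathbb P_-)$ has mass at least $1/2$. Integrating the nonnegative gaps against that measure gives
$$\mathcal R_++\mathcal R_-\ge\varepsilon T/2.\tag{EC.9}$$

*Step 2 (Part (b)).* The function $v(y):=\max_{x\in X}\langle y,x\rangle$ is convex and piecewise linear. Take a distribution $\bar y$ on $\mathcal P$ with full support, and a maximizer $\bar x$ at $\bar y$. Since $\bar x$ is not dominant, some action gives a larger delay to some path $S$.

Consider a segment in the simplex that ends at the point mass at $S$ and has $\bar y$ in its relative interior. On it, $v(y)-\langle y,\bar x\rangle$ is nonnegative, zero at $\bar y$, and positive at that end. So $v$ is not affine on the segment, and has a kink at an interior point $y^0$. This point has full support.

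Let $\omega$ be the direction of the segment and put $y^\pm:=y^0\pm s\omega$. For some $\kappa>0$ and all small $s>0$, we have $v(y^+)+v(y^-)\ge2v(y^0)+\kappa s$. By (EC.7), the gaps of any action $x$ under the laws $p^{y^+}$ and $p^{y^-}$ sum to
$$v(y^+)+v(y^-)-2\langle y^0,x\rangle\ge\kappa s.$$
Each period contributes relative entropy $\mathrm{KL}(y^+\|y^-)=O(s^2)$. Take $s$ to be a small multiple of $T^{-1/2}$ and apply (EC.9).

*Step 3 (Part (c)).* Use Proposition 5 under (A), with $\varepsilon=T^{-1/3}$ and $T$ large. Let $\bar m$ be the expected number of plays in $U$ under $p^+$. By (ii), (iv) and data processing, $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\varepsilon^2\bar m$.

If $C\varepsilon^2\bar m\le1/2$, then (EC.9) gives $\mathcal R_++\mathcal R_-\ge T^{2/3}/2$. Otherwise (iii) gives $\mathcal R_+\ge g\bar m\ge gT^{2/3}/(2C)$.

*Step 4 (Part (d)).* Use Proposition 5 under (B), with $\varepsilon=\varepsilon_0$. Since $U=\emptyset$, the relative entropy is zero, and (EC.9) gives linear regret. ∎

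**Proof of Proposition 4.** The network has $K$ parallel corridors. Each is a series of $M$ stages, and each stage has an upper and a lower arc. Ties go to the corridor of lowest index.

*Step 1 (The Laws).* Stage $i$ of corridor $k$ carries a bit $b_{ki}$. If $b_{ki}=1$, the upper arc costs $0$ and the lower arc costs $2$. Otherwise the costs are reversed. Delays are at most one, so the evader uses only arcs of cost zero.

Under $p^0$ the bits are independent and fair. For $\mathbf i\in[M]^K$, let $p^{\mathbf i}$ be $p^0$ conditioned on $\sum_kb_{k,i_k}\equiv K\pmod2$. Call the stages $(k,i_k)$ *planted*. Any set of bits that omits a planted stage has the same law under $p^{\mathbf i}$ as under $p^0$.

Say that $x$ is *near* $\mathbf i$ if it delays arcs in at least $K-1$ planted stages. Each action is near at most $KM$ vectors $\mathbf i$.

*Step 2 (Actions That Are Not Near).* Let $x$ not be near $\mathbf i$. Whether the evader takes a given path in corridor $k$ depends only on the bits of corridor $k$ and of the stages that $x$ delays. These bits omit a planted stage, so $P_x(p^{\mathbf i})=P_x(p^0)$.

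The evader's cost is positive only if $x$ delays exactly one arc in each corridor and all $K$ of these arcs have cost zero. The cost is then at most one. So $\mu_{p^{\mathbf i}}(x)\le2^{-K}$. Full delays on the planted upper arcs have value $2^{-K+1}$, so $\Delta_{p^{\mathbf i}}(x)\ge2^{-K}$.

*Step 3 (Averaging).* Fix a policy and $T\le M^{K-1}/(2K)$. For some $\mathbf i$, the probability under $p^0$ of ever playing near $\mathbf i$ is at most $TKM/M^K\le1/2$. By Step 2, this probability is the same under $p^{\mathbf i}$. The regret under $p^{\mathbf i}$ is therefore at least $2^{-K}T/2$. The last claim follows by taking $T=\lfloor M^{K-1}/(2K)\rfloor$. ∎

## Appendix D: Proofs for the Strategic Evader

**Proof of Theorem 3.** The upper bound follows from Proposition 2 by taking expectations.

*Step 1 (Acyclic Networks).* Let $z=\sum_i\lambda_ix_i$ attain (1), written as a finite convex combination of actions. Let type $i$ have the deterministic cost $c^\circ-x_i$. By (EC.4), its value $V$ is at least $C^\circ$.

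Let every type answer the action $x$ with the same path $S_x$, chosen to maximize $(z-x)(S)$. The law of the history then does not depend on the type. The average cost of the answer to $x$ is
$$\sum_i\lambda_i(c^\circ-x_i+x)(S_x)=C^\circ-(z-x)(S_x)\le C^\circ-\rho.$$
So the $\lambda$-average of the regrets of any policy is at least $\rho T$.

*Step 2 (General Networks).* Let $\rho>0$, and take $p^\pm$ from Proposition 5. Under $p^-$, the evader is myopic. Under $p^+$, it is myopic outside $U$. When $x^t\in U$, it draws $c'\sim p^-$ from a maximal coupling with $c^t$ and takes $S(c'+x^t)$. By (ii), the history has the same law in the two cases.

By (iv) and Pinsker's inequality, $c'\ne c^t$ with probability $O(\varepsilon)$. Costs are bounded, so the imitation costs $O(\varepsilon)$ per play in $U$. Fix $\varepsilon\le\min(\varepsilon_0,g)$ small enough that this cost is at most $g$. By (i) and (iii), the two per-period regrets then sum to at least $\varepsilon$ at every action. Hence $\mathcal R^{\rm str}(T)\ge\varepsilon T/2$. ∎

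**Proof of Corollary 1.** Theorem 1 shows that (i) and (iii) are equivalent, and Theorem 3 does the same for (i) and (iv). Proposition 5 shows that (ii) implies (i).

Now let $\rho=0$, let $p$ have a density, and let $x^*$ be $p$-optimal. Every point of $\operatorname{conv}X$ is dominated by an action, so $x^*$ maximizes $\mu_p$ on $\operatorname{conv}X$. Ties have probability zero, so the derivative of $\mu_p$ at $x^*$ toward $x\in X$ is $\langle P_{x^*}(p),x-x^*\rangle$. This number is therefore at most zero.

If $P_{x^*}(q)=P_{x^*}(p)$, integrating (EC.3) gives
$$\mu_q(x)-\mu_q(x^*)\le\langle P_{x^*}(q),x-x^*\rangle\le0\qquad(x\in X).$$
So $x^*$ is also $q$-optimal, which proves (ii). ∎

**Proof of Theorem 4.**

*Step 1 (Lower Bound).* Fix $\lambda$, and let $y_B$ attain $u_B(\lambda)$. Let type $p$ answer $B$ by drawing its route, given the realized scenario, from an optimal coupling for $W_B(p,y_B)$. Every type then displays $y_B$, so the law of the history does not depend on the type. The $\lambda$-average cost of the answer to $B$ is $u_B(\lambda)$. The average regret is thus at least $T[\sum_p\lambda(p)V(p)-\max_Bu_B(\lambda)]$. Take the supremum over $\lambda$.

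*Step 2 (Observable Lower Estimates of Cost).* For $b\in[0,\bar c]^{\mathcal P(B)}$, define
$$\ell_{p,b}(S):=b_S+\sum_kp_k\min_{S'\in\mathcal P(B)}\big(c_k(S')-b_{S'}\big)\in[-\bar c,\bar c].$$
Linear programming duality gives $W_B(p,y)=\max_b\sum_Sy_S\,\ell_{p,b}(S)$. The restriction on $b$ loses nothing. Under the dual constraints $a_k+b_S\le c_k(S)$, one may take $b_S=\min_k(c_k(S)-a_k)$. These entries differ by at most $\bar c$, and a common shift puts them in $[0,\bar c]$.

The expression $\sum_p\lambda(p)\sum_Sy_S\,\ell_{p,b^p}(S)$ is linear in $y$ and concave in $(b^p)_p$. By the minimax theorem, there are vectors $b^p$ such that
$$\sum_p\lambda(p)\,\ell_{p,b^p}(S)\ge u_B(\lambda)\qquad\text{for every }S\in\mathcal P(B).\tag{EC.10}$$

*Step 3 (The Policy).* Let $\mathcal M_T\subseteq\mathcal M$ be a $(1/T)$-net in the $\ell_1$ norm with at most $(3T)^m$ points. Maintain exponential weights $\lambda^t$ on $\mathcal M_T$. In period $t$, play a maximizer $B^t$ of $u_B(\lambda^t)$ and choose $(b^{p,t})_p$ as in (EC.10). After observing $S^t$, update the weights with
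$$v^t_p:=V(p)-\ell_{p,b^{p,t}}(S^t)\in[-\bar c,2\bar c].$$
By (EC.10), $\lambda^t\cdot v^t\le\rho_{\mathcal M}$ whatever the route. Hence, for every $p\in\mathcal M_T$,
$$\sum_tv_p^t\le\rho_{\mathcal M}T+3\bar c\sqrt{mT\log(3T)/2}.$$

Let $q$ be the true law, let $p$ be a nearest point of the net, and write $b=b^{p,t}$. Whatever the evader does,
$$c^t(S^t)\ge b_{S^t}+\min_{S'\in\mathcal P(B^t)}\big(c^t(S')-b_{S'}\big).$$
Both $B^t$ and $b$ are fixed before $c^t$ is drawn. Therefore
$$\mathbb E\,c^t(S^t)\ge\mathbb E\,\ell_{q,b}(S^t)\ge\mathbb E\,\ell_{p,b}(S^t)-\bar c/T.$$
Also $V(q)\le V(p)+\bar c/T$. The regret is thus at most $\mathbb E\sum_tv_p^t+2\bar c$, which gives the upper bound.

*Step 4 (Positivity).* Let $p$ and $q$ be as in the statement. Let $\lambda$ put weight $1-\theta$ on $p$ and $\theta$ on $q$. For each $B$, bound $u_B(\lambda)$ by taking $y$ to be the myopic route distribution of $p$.

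If $B$ is $p$-optimal, then $y$ is also the myopic route distribution of $q$. So $W_B(p,y)=V(p)$ and $W_B(q,y)<V(q)$. If $B$ is not $p$-optimal, then $W_B(p,y)<V(p)$ and $W_B(q,y)\le\bar c$.

In both cases, $u_B(\lambda)<(1-\theta)V(p)+\theta V(q)$ for all small $\theta>0$. Since $\mathcal B$ is finite, $\rho_{\mathcal M}>0$. ∎
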